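# Sinkhorn Policy Optimization without a Vanishing Multiplier: Global Convergence and the Exact Limiting Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn policy optimization (SPO) penalizes each policy change by an entropic transport cost, with multiplier $\beta_k$ and entropic parameter $\lambda_k$. Song, He, Ding and Zhao (2023) proved that it reaches global optimality when $\beta_k\to0$. We show that this condition is not necessary, and we determine what replaces it. Suppose that $\beta_k\to\beta$, that $\lambda_k$ is nondecreasing, and that $\lambda_k/\beta_k\to\infty$. Then the values of SPO converge on every finite Markov decision process, and the worst-case limiting error is exactly
$$\frac{\beta}{1-\gamma}\Big(\|D\|_\infty-\limsup_{k\to\infty}\frac{\log k}{\lambda_k}\Big)_+,$$
where $D$ is the cost matrix and $\gamma$ is the discount factor. This yields a necessary and sufficient condition for global convergence. In particular, every constant multiplier leads to the optimum, at a polynomial rate, under a logarithmic schedule that does not depend on the environment. We also prove a dimension-free recursion that sharpens the earlier bound for every schedule.

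## 1 Introduction

Policy-based reinforcement learning methods are usually stabilized by keeping consecutive policies close. Trust region policy optimization (Schulman et al., 2015) measures closeness by the Kullback-Leibler divergence, which ignores distances between actions. Song et al. (2023) used transport costs instead and derived two closed-form updates, *Wasserstein policy optimization (WPO)* and *Sinkhorn policy optimization (SPO)*.

Let $e_k=\|V^\star-V^{\pi_k}\|_\infty$. Their global convergence theorem (Theorem 5) states that
$$e_{k+1}\le\gamma e_k+\beta_k\|D\|_\infty\quad\text{for WPO},\qquad e_{k+1}\le\gamma e_k+\frac{2\beta_k}{1-\gamma}\Big(\|D\|_\infty+\frac{2\log N}{\lambda}\Big)\quad\text{for SPO},\tag{1}$$
where $N$ is the number of actions. These bounds give optimality when $\beta_k\to0$. With a constant multiplier, the SPO bound leaves an error of at least $2\beta\|D\|_\infty/(1-\gamma)^2$ for every $\lambda$.

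**Motivating Example:** Consider one state and two actions at distance $1$, with rewards $1$ and $0$, and let $\beta=2$. Started at the worse action, WPO never moves, because moving costs more than it gains. SPO moves to the better action with probability $1/(1+e^{\lambda/2})$ and moves back with probability $1/(1+e^{3\lambda/2})$. Its limiting mass on the worse action is therefore about $e^{-\lambda}$ for large $\lambda$. The transport cost slows SPO down, but it does not produce the error that appears in (1).

In this paper, we show that the same happens in every finite Markov decision process (MDP). The difficulty is that the advantages depend on the policy, and an SPO step can decrease the value. Crossing a transport barrier takes exponentially many steps in $\lambda$, so small losses could accumulate in the meantime. Our contributions are as follows:

1. **Dimension-free recursion:** We improve the SPO bound in (1) for every schedule, reducing its $\|D\|_\infty$ term by a factor $2/(1-\gamma)$. For the 0–1 cost and constant parameters, we obtain an explicit bound whose limit has no such term (Theorem 1).
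2. **Exact limiting error:** For every symmetric cost, we prove that the values converge and compute the worst-case limit, including its constant (Theorem 2). This gives a necessary and sufficient condition for global convergence (Corollary 1). The upper bound allows advantage errors that vanish arbitrarily slowly.
3. **Rates with a constant multiplier:** The error decays polynomially when $\lambda_k$ grows logarithmically. For a large constant $\lambda$, it becomes exponentially small in $\lambda$ (Theorem 3).

*Related work:* Terpin et al. (2022) extend the duality and monotonic improvement of WPO to continuous actions. The survey of Y. Zhu et al. (2026) records the convergence of WPO and SPO under the condition $\beta_k\to0$. Z. Zhu et al. (2026) prove linear convergence of a Wasserstein proximal method with a constant step size, and Šiška and Zhang (2026) study a related gradient flow. Both concern continuous actions and an entropy-regularized objective, whereas we study the unregularized optimum. Policy mirror descent also converges with constant steps (Xiao, 2022), but that analysis requires a Bregman divergence.

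Our convergence condition is modeled on the criterion of Hajek (1988) for simulated annealing; see also Tsitsiklis (1989). With one state and a constant multiplier, SPO is an annealing chain on a fixed landscape, which is the setting of that theory. Imprecise and time-dependent energies were studied by Gelfand and Mitter (1989), Löwe (1996), and Del Moral and Miclo (1999). In those works the limiting landscape is given in advance. Here the landscape is generated by the laws of the chains themselves, and its convergence must be proved. Comparing chains through spanning graphs, as we do in Appendix A, goes back to Freidlin and Wentzell (1984).

## 2 Background and Notations

**Markov Decision Process (MDP):** The state space $\mathcal S$ has $S<\infty$ elements, and the actions are $1,\dots,N$ with $N\ge2$. The transition kernel is $P$, the reward is $r$, and the discount factor is $\gamma\in(0,1)$. A policy $\pi$ has value $V^\pi$, action value $Q^\pi=r+\gamma PV^\pi$ and advantage $A^\pi=Q^\pi-V^\pi$. The optimal values are $V^\star$ and $Q^\star$. We abbreviate $V_k=V^{\pi_k}$ and $Q_k=Q^{\pi_k}$. For every initial distribution, the performance gap $J^\star-J(\pi_k)$ is at most $e_k$.

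Every norm $\|\cdot\|$ denotes the largest absolute entry. Vector inequalities are entrywise, scalars are identified with constant vectors, and $t_+=\max\{t,0\}$.

**Bellman Operators:** Let $(T^\pi V)(s)=\sum_i\pi(i|s)(r+\gamma PV)(s,i)$ and $TV=\max_\pi T^\pi V$. If $P^\pi$ is the state transition matrix of $\pi$, then $V^\pi-V=\sum_{t\ge0}(\gamma P^\pi)^t(T^\pi V-V)$. Hence, for a vector $w\ge0$ and a scalar $c$,
$$T^\pi V\ge V+w-c\ \Longrightarrow\ V^\pi\ge V+w-\frac{c}{1-\gamma},\qquad TV\le V+c\ \Longrightarrow\ V^\star\le V+\frac c{1-\gamma}.\tag{2}$$

**Sinkhorn Divergence:** The cost matrix $D\neq0$ is symmetric and nonnegative, with zero diagonal. The triangle inequality is not needed. Let $d_{\min}=\min_{i\ne j}D_{ij}$. The Sinkhorn divergence of two action distributions is the minimum of $\sum_{ij}\Pi_{ij}(D_{ij}+\lambda^{-1}\log\Pi_{ij})$ over their couplings $\Pi$ (Cuturi, 2013).

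## 3 Sinkhorn Policy Optimization

For $x\in\mathbb R^N$ and $\lambda\ge0$, define the stochastic matrix
$$F_{x,\lambda}(j,i)=\frac{e^{\lambda(x_i-D_{ij})}}{\sum_le^{\lambda(x_l-D_{lj})}}.$$

**SPO Policy Update:** Let $\beta_k,\lambda_k>0$, and let $\hat A_k$ be an advantage estimate with $\|\hat A_k-A^{\pi_k}\|\le\epsilon_k$. Put $\hat Q_k=\hat A_k+V_k$. Adding a constant to $x$ does not change $F_{x,\lambda}$, so the update of Song et al. (2023) can be written as
$$\pi_{k+1}(\cdot|s)=\pi_k(\cdot|s)\,F_{x_k^s,\lambda_k},\qquad x_k^s=\hat Q_k(s,\cdot)/\beta_k.\tag{SPO}$$
It maximizes the estimated advantage minus $\beta_k$ times the Sinkhorn divergence from $\pi_k(\cdot|s)$. We call SPO *exact* if $\epsilon_k=0$ for all $k$. For random estimates, our results apply to each realization.

At each state, the iterates are thus the laws of a time-inhomogeneous Markov chain on the actions. Call a nonempty proper set $L$ of actions a *level set* of $x$ if
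$$g_L:=\min_{i\in L}x_i-\max_{i\notin L}x_i>0.$$
For such a set, put $h_L:=\max_ix_i-\max_{i\notin L}x_i$, so that $h_L\ge g_L$. The next lemma shows that mass enters a level set and that little of it is outside at any later time. The proof is in Appendix A.

**Lemma 1 (Mass on level sets).** *For each $x\in\mathbb R^N$ there is a constant $C=C(x,D)$ with the following property. Let $L$ be a level set of $x$, let $0<\theta\le g_L/(8N)$, and let $(\lambda_k)$ be positive and nondecreasing. Let $k_0\le k_1$, and suppose that probability vectors $\mu_k$ satisfy*
$$\mu_{k+1}=\mu_kF_{x_k,\lambda_k},\qquad\|x_k-x\|\le\theta\qquad(k_0\le k<k_1).$$
*Then, with $\sigma=(\|D\|-h_L+2\theta)_+<\|D\|$,*
$$\mu_{k_1}(L^c)\le\mu_{k_0}(L^c)\exp\Big(-\frac1N\sum_{k=k_0}^{k_1-1}e^{-\sigma\lambda_k}\Big)+C(1+\lambda_{k_0})e^{-(g_L-4N\theta)\lambda_{k_0}}.\tag{3}$$

The last term does not depend on $k_1$, although the perturbations may change each transition probability by a factor exponential in $\lambda_k$.

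## 4 Theoretical Analysis

We first give a recursion that holds for arbitrary schedules. It compares SPO with a damped policy iteration step, following the approach of Kakade and Langford (2002) and Bhandari and Russo (2021). Let
$$\ell(\lambda)=\log\big(1+(N-1)e^{-\lambda d_{\min}}\big)\le\log N.$$
The proof is in Appendix B.

**Theorem 1 (Dimension-free recursion).** *For every $k$ and every $\alpha\in(0,1]$, SPO satisfies*
$$e_{k+1}\le\big(1-(1-\gamma)\alpha\big)e_k+\alpha\beta_k\Big(\|D\|-\frac{\log(1/\alpha)}{\lambda_k}\Big)_++\frac{\beta_k\ell(\lambda_k)/\lambda_k+4\epsilon_k}{1-\gamma}.\tag{4}$$
*For exact SPO with constant $\beta$ and $\lambda$, the choice $\alpha=\min\{1,Ne^{-\lambda d_{\min}}\}$ gives*
$$e_k\le\big(1-(1-\gamma)\alpha\big)^ke_0+\frac{\beta(\|D\|-d_{\min})}{1-\gamma}+\frac{2\beta(1+\log N)}{\lambda(1-\gamma)^2}.\tag{5}$$

**Remark 1.** For exact SPO and $\alpha=1$, the additive term in (4) is at most $\beta_k\|D\|+\beta_k\log N/(\lambda_k(1-\gamma))$. Both summands are smaller than their counterparts in (1). The middle term of (5) vanishes for the 0–1 cost, which is the cost listed for the discrete-action benchmarks of Song et al. (2023).

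For general costs, (5) still leaves an error as $\lambda\to\infty$. To remove it, we need an improvement bound that holds over arbitrarily many steps. Given $\beta>0$ and $\bar V\in\mathbb R^{\mathcal S}$, put $\bar Q=r+\gamma P\bar V$ and $\bar x^s=\bar Q(s,\cdot)/\beta$. Let $g(\bar V)$ be the smallest $g_L$ over all level sets of all the vectors $\bar x^s$, and let $g(\bar V)=1$ if there are none. The following lemma is proved in Appendix C.

**Lemma 2 (Local performance improvement).** *There is a function $\omega\ge0$, depending only on the MDP, $D$, $\beta$ and $\bar V$, such that $\omega(\lambda)\to0$ as $\lambda\to\infty$ and the following holds. If $(\lambda_k)$ is nondecreasing and $\|x_k^s-\bar x^s\|\le g(\bar V)/(8N)$ for all $s$ and all $k_0\le k<k_1$, then*
$$V_{k_1}\ge\bar V-\frac{2\|V_{k_0}-\bar V\|+\omega(\lambda_{k_0})}{1-\gamma}.\tag{6}$$

We now turn to the main result, whose proof is in Appendix D.

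**Assumption 1.** The sequence $\lambda_k>0$ is nondecreasing, and $\beta_k>0$ converges to some $\beta\in[0,\infty)$.

Define
$$\tau=\limsup_{k\to\infty}\frac{\log k}{\lambda_k}\in[0,\infty].$$

**Theorem 2 (Exact limiting error).** *Suppose that Assumption 1 holds and that $\lambda_k/\beta_k\to\infty$.*

1. *If $\epsilon_k\to0$, then for every finite MDP and every initial policy the values $V_k$ converge, and*
$$\lim_{k\to\infty}e_k\le\frac{\beta\,(\|D\|-\tau)_+}{1-\gamma}.\tag{7}$$
2. *For every such schedule, every $D$ and every $\gamma$, the supremum of $\lim_ke_k$ over finite MDPs equals the right side of (7). This holds for exact SPO started at the uniform policy.*

**Corollary 1 (Global convergence).** *Under Assumption 1, exact SPO satisfies $e_k\to0$ for every finite MDP and every initial policy if and only if*
$$\beta=0,\qquad\text{or}\qquad\lambda_k\to\infty\ \text{ and }\ \tau\ge\|D\|.$$

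**Remark 2.** For WPO with a constant multiplier, the limiting bound $\beta\|D\|/(1-\gamma)$ from (1) cannot be improved. Label the actions so that $D_{12}=\|D\|$, and take one state with rewards $(r_1,0,-1,\dots,-1)$, where $0<r_1<\beta\|D\|$. Started at action 2, WPO never moves, and its error is $r_1/(1-\gamma)$. This matches (7) at $\tau=0$. So although the SPO update tends to a WPO update as $\lambda\to\infty$, taking this limit slowly enough removes the whole error of WPO.

Finally, we give rates for a constant multiplier. Suppose that some action is suboptimal at some state, since otherwise $e_k=0$. Let $\Delta$ be the smallest positive value of $V^\star(s)-Q^\star(s,i)$. The proof is in Appendix E.

**Theorem 3 (Rates with a constant multiplier).** *Fix a finite MDP, $D$, $\beta>0$ and $\zeta>0$, and run exact SPO with $\beta_k\equiv\beta$.*

1. *If $\lambda_k=c\log(k+2)$ with $0<c\le1/\|D\|$, then $e_k=O\big(k^{-c(\Delta/\beta-\zeta)}\big)$.*
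2. *There is $\bar\lambda$ such that, for every constant $\lambda\ge\bar\lambda$ and every initial policy,*
$$e_k\le e^{-\lambda(\Delta/\beta-\zeta)}\qquad\text{for all }k\ge e^{\lambda\|D\|}.$$

**Remark 3.** By Corollary 1, the range of $c$ in part 1 is the largest that works for all MDPs. The implicit constant and the threshold $\bar\lambda$ depend on the MDP, so Theorem 3, unlike Theorem 1, is not dimension-free. As in Song et al. (2023), rewards are not normalized, and the examples behind part 2 of Theorem 2 use a large reward range.

## 5 Conclusion

We have determined the worst-case limiting error of SPO for convergent multipliers and nondecreasing entropic parameters with $\lambda_k/\beta_k\to\infty$. Global optimality does not require the multiplier to vanish. It suffices that $\lambda_k$ increase to infinity no faster than $\log k/\|D\|$. We have not settled whether, for general costs, the limiting error at constant $\lambda$ tends to zero as $\lambda\to\infty$ uniformly in the number of states.

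## References

- J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021.
- P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra Appl.*, 2002. arXiv:math/0508178.
- M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.
- P. Del Moral and L. Miclo. On the convergence and applications of generalized simulated annealing. *SIAM J. Control Optim.*, 1999.
- M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
- S. Gelfand and S. Mitter. Simulated annealing with noisy or imprecise energy measurements. *J. Optim. Theory Appl.*, 1989.
- B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Löwe. Simulated annealing with time-dependent energy function via Sobolev inequalities. *Stochastic Process. Appl.*, 1996.
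- J. Schulman, S. Levine, P. Abbeel, M. Jordan and P. Moritz. Trust region policy optimization. *ICML*, 2015.
- D. Šiška and Y. Zhang. A note on convergence of Wasserstein policy optimization. arXiv:2605.22622, 2026.
- J. Song, N. He, L. Ding and C. Zhao. Provably convergent policy optimization via metric-aware trust region methods. arXiv:2306.14133, 2023.
- A. Terpin, N. Lanzetti, B. Yardim, F. Dörfler and G. Ramponi. Trust region policy optimization with optimal transport discrepancies: Duality and algorithm for continuous actions. *NeurIPS*, 2022.
- J. Tsitsiklis. Markov chains with rare transitions and simulated annealing. *Math. Oper. Res.*, 1989.
- L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.
- Y. Zhu, C. A. Hepburn, M. Thorpe and G. Montana. Optimal transport meets reinforcement learning: A survey. arXiv:2610.01413, 2026.
- Z. Zhu, S. Zhang, R. Gao and S. Li. Wasserstein proximal policy gradient. arXiv:2603.02576, 2026.

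## A Proof of Lemma 1

We use the following published result.

**Matrix-forest theorem** (Chebotarev and Agaev, 2002, Theorem 3). *Consider a loopless digraph with positive arc weights $w_{ji}$. Let $\mathcal L$ be the matrix with off-diagonal entries $-w_{ji}$ and zero row sums. An in-forest is a spanning forest whose trees are directed toward their roots, and its weight is the product of its arc weights. Then $(I+\mathcal L)^{-1}(j,i)$ is the total weight of the in-forests in which $j$ lies in a tree rooted at $i$, divided by the total weight of all in-forests.*

Write $g=g_L$ and $h=h_L$. The constants $C_1$, $C_2$ and $C$ depend only on $x$ and $D$.

**Step 1: Entering $L$.** In any row of $F_{x_k,\lambda_k}$, a maximizer of $x$ has unnormalized weight at least $e^{\lambda_k(\max x-\theta-\|D\|)}$. Each action outside $L$ has weight at most $e^{\lambda_k(\max x-h+\theta)}$. Hence, for all $j$,
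$$F_{x_k,\lambda_k}(j,L)\ge\frac1{1+(N-1)e^{\lambda_k(\|D\|-h+2\theta)}}\ge\frac1Ne^{-\sigma\lambda_k}.\tag{8}$$

**Step 2: A fixed kernel.** Fix $\lambda\ge0$. Put $F=F_{x,\lambda}$, $u_i=e^{\lambda x_i}$ and $Z_j=\sum_ie^{-\lambda D_{ij}}u_i$, so that $Z_j\ge u_j$. Since $D$ is symmetric, $F$ is reversible with respect to the weights $u_jZ_j$. For $t\ge1$, it follows that
$$F^{t-1}(j,l)\le\min\Big\{1,\frac{u_lZ_l}{u_j^2}\Big\},\qquad F(l,i)\le\frac{u_i}{Z_l}.$$
If $Z_l\ge u_j$, the product of these two entries is at most $u_i/u_j$. If $Z_l<u_j$, then $u_l<u_j$, and the product is at most $u_lu_i/u_j^2\le u_i/u_j$. Summing over $l$ gives $F^t(j,i)\le Nu_i/u_j$. Therefore
$$F^t(j,L^c)\le N^2e^{-\lambda g}\qquad(j\in L,\ t\ge0),\tag{9}$$
where the case $t=0$ is trivial.

**Step 3: Varying kernels at a geometric time.** For $M\ge1$, let $\mathcal G$ be the set of stochastic matrices $G$ with $M^{-1}F\le G\le MF$ entrywise. Put $\kappa=N^2M^{2N}e^{-\lambda g}$. We claim that any chain $(X_t)$ that starts at $j\in L$ and uses a sequence of kernels from $\mathcal G$ satisfies
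$$\delta\sum_{t\ge0}(1-\delta)^t\Pr(X_t\notin L)\le\kappa\qquad(0<\delta<1).\tag{10}$$

For $G\in\mathcal G$, let
$$H_G=\delta\sum_{t\ge0}(1-\delta)^tG^t=\Big(I+\frac{1-\delta}{\delta}(I-G)\Big)^{-1}.$$
Apply the matrix-forest theorem with arc weights $\frac{1-\delta}{\delta}G(j,i)$. A forest has fewer than $N$ arcs, so replacing $F$ by $G$ changes its weight by a factor between $M^{-N}$ and $M^N$. Thus $H_G\le M^{2N}H_F$, and (9) gives $H_G(j,L^c)\le\kappa$.

Now let $w$ be the fixed point of the contraction
$$w\mapsto\delta\mathbf 1_{L^c}+(1-\delta)\max_{G\in\mathcal G}Gw,$$
where the maximum is taken row by row. The set $\mathcal G$ is a product of compact sets of rows, so one matrix $G^\star\in\mathcal G$ attains all the maxima. Hence $w=H_{G^\star}\mathbf 1_{L^c}$ and $w(j)\le\kappa$. Iterating the inequality $w\ge\delta\mathbf 1_{L^c}+(1-\delta)Gw$ along the given kernels shows that the left side of (10) is at most $w(j)$. This proves (10).

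**Step 4: Varying kernels at a fixed time.** Let $\psi(t)$ be the supremum of $\Pr(X_n\notin L)$ over all $n\le t$ and all chains as in Step 3. Then $\psi(0)=0$.

For $1\le n\le t$, take $\delta=1/(2n)$ in (10). Since $(1-\delta)^i\ge1/2$ for $i\le n$, we get $\sum_{i\le n}\Pr(X_i\notin L)\le4n\kappa$. The interval $[n/2,n]$ contains at least $n/2$ integers, so one of them satisfies $\Pr(X_i\notin L)\le8\kappa$. The Markov property at that time gives $\psi(t)\le8\kappa+\psi(\lfloor t/2\rfloor)$. Consequently,
$$\psi(t)\le8\kappa(1+\log_2t)\qquad(t\ge1).\tag{11}$$

**Step 5: One block of the schedule.** From now on, $(X_k)$ is the chain with kernels $F_{x_k,\lambda_k}$ and laws $\mu_k$. For an integer $m\ge0$, let *block $m$* consist of the steps with $m\le\lambda_k<m+1$. In this block,
$$|\lambda_k(x_{k,i}-D_{ij})-m(x_i-D_{ij})|\le a:=(m+1)\theta+\|x\|+\|D\|.$$
Its kernels therefore belong to $\mathcal G$ for $\lambda=m$ and $M=e^{2a}$. Put $g'=g-4N\theta\in[g/2,g]$. Then $\kappa\le C_1e^{-mg'}$.

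Let $n_m=\lceil N(m+1)g\,e^{(m+1)\|D\|}\rceil$, and consider a run of consecutive steps in block $m$ that starts in $L$. If the run has at most $n_m$ steps, it ends outside $L$ with probability at most $\psi(n_m)$. If it is longer, (8) shows that the chain visits $L$ during the last $n_m$ steps, except with probability at most $e^{-(m+1)g}$. We then apply (11) from the first such visit. Since $\log n_m=O(m+1)$, in both cases the run ends outside $L$ with probability at most
$$e^{-(m+1)g}+8\kappa(1+\log_2n_m)\le C_2(m+1)e^{-mg'}.$$

**Step 6: All blocks.** Let $k_0\le t\le k_1$. Since $\lambda_k$ is nondecreasing, the steps from $t$ to $k_1$ split into runs that belong to distinct blocks $m\ge\lfloor\lambda_{k_0}\rfloor$. If $X_t\in L$ and $X_{k_1}\notin L$, one of these runs starts in $L$ and ends outside it. So, for $j\in L$,
$$\Pr(X_{k_1}\notin L\mid X_t=j)\le\sum_{m\ge\lfloor\lambda_{k_0}\rfloor}C_2(m+1)e^{-mg'}\le C(1+\lambda_{k_0})e^{-g'\lambda_{k_0}}.$$
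By (8), the probability of avoiding $L$ at all times in $[k_0,k_1]$ is at most the first term of (3). On the complementary event, condition on the first visit to $L$ and use the last display. This proves (3). ∎

## B Proof of Theorem 1

Fix $k$ and $s$, and drop the index $k$ from $\beta$, $\lambda$ and $\epsilon$. Put
$$\eta=\lambda/\beta,\qquad q=\hat Q_k(s,\cdot),\qquad q^\star=\max_iq_i,\qquad b=\beta\big(\|D\|-\lambda^{-1}\log(1/\alpha)\big)_+.$$
For each action $j$, the function $\phi(t)=\log\sum_ie^{t\eta(q_i-q_j)-\lambda D_{ij}}$ is convex, and $\phi(0)\le\ell(\lambda)$. Hence
$$\eta\sum_iF_{x_k^s,\lambda}(j,i)(q_i-q_j)=\phi'(1)\ge\phi(1)-\ell(\lambda).$$

We claim that $\phi(1)\ge\alpha y_+$, where $y=\eta(q^\star-q_j-b)$. The term $i=j$ gives $\phi(1)\ge0$, which settles the case $y\le0$. If $y>0$, then $j$ does not maximize $q$. Keep the terms of $j$ and of one maximizer, and use $e^{-\lambda\|D\|}\ge\alpha e^{-\eta b}$. By concavity of the logarithm,
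$$\phi(1)\ge\log(1+\alpha e^y)\ge\log(1-\alpha+\alpha e^y)\ge\alpha y.$$

Now average over $j\sim\pi_k(\cdot|s)$. Convexity of $t\mapsto t_+$ and the bound $\|\hat Q_k-Q_k\|\le\epsilon$ give
$$T^{\pi_{k+1}}V_k-V_k\ge\alpha(TV_k-V_k-b-2\epsilon)_+-\ell(\lambda)/\eta-2\epsilon.$$
By (2),
$$V_{k+1}\ge(1-\alpha)V_k+\alpha TV_k-\alpha b-\frac{\ell(\lambda)/\eta+4\epsilon}{1-\gamma}.$$
Since $V^\star-TV_k\le\gamma e_k$, this proves (4).

For $\alpha=\min\{1,Ne^{-\lambda d_{\min}}\}$, we have
$$b\le\beta(\|D\|-d_{\min})+\frac{\beta\log N}{\lambda},\qquad\ell(\lambda)\le\alpha(1+\log N).$$
Iterating (4) and summing the geometric series gives (5). ∎

## C Proof of Lemma 2

Apply Lemma 1 with $\theta=g(\bar V)/(8N)$. There is a constant $C$ such that, for every $s$ and every level set $L$ of $\bar x^s$,
$$\pi_{k_1}(L^c|s)\le\pi_{k_0}(L^c|s)+C(1+\lambda_{k_0})e^{-g(\bar V)\lambda_{k_0}/2}.$$
We also have the decomposition
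$$\bar Q(s,\cdot)=\max_i\bar Q(s,i)-\beta\sum_Lg_L\mathbf 1_{L^c},$$
where the sum runs over the level sets of $\bar x^s$. Hence $T^{\pi_{k_1}}\bar V\ge T^{\pi_{k_0}}\bar V-\omega(\lambda_{k_0})$, where $\omega(\lambda)$ is a constant multiple of $(1+\lambda)e^{-g(\bar V)\lambda/2}$.

Since $T^{\pi_{k_0}}V_{k_0}=V_{k_0}$, we have $T^{\pi_{k_0}}\bar V\ge\bar V-2\|V_{k_0}-\bar V\|$. Inequality (6) now follows from (2). ∎

## D Proofs of Theorem 2 and Corollary 1

We use the classical formula for the abscissa of a Dirichlet series:
$$\sum_ke^{-\sigma\lambda_k}=\infty\ \text{ if }\sigma=0\text{ or }0<\sigma<\tau,\qquad\sum_ke^{-\sigma\lambda_k}<\infty\ \text{ if }\sigma>\tau.\tag{12}$$
Indeed, if $0<\sigma<\sigma'<\tau$, then $\lambda_n\le(\log n)/\sigma'$ for infinitely many $n$. For these $n$, monotonicity gives $\sum_{k\le n}e^{-\sigma\lambda_k}\ge n^{1-\sigma/\sigma'}$. If $\tau<\sigma'<\sigma$, the terms are eventually at most $k^{-\sigma/\sigma'}$.

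If $\beta=0$, then (4) with $\alpha=1$ gives $e_k\to0$, and both parts of the theorem follow. In D.1–D.3 we assume $\beta>0$, so that $\lambda_k\to\infty$.

### D.1 Convergence of the values

The sequence $(V_k)$ is bounded. Choose a limit point $\bar V$ with
$$\sum_s\bar V(s)=\limsup_{k\to\infty}\sum_sV_k(s).$$
Put $\theta=g(\bar V)/(8N)$ and $R=\beta\theta/2$, and fix $0<\xi\le R/S$. We can choose $k_0$ with three properties:

- For $k\ge k_0$, the bound $\|V_k-\bar V\|\le R$ implies $\|x_k^s-\bar x^s\|\le\theta$ for all $s$. This uses $\beta_k\to\beta$, $\epsilon_k\to0$ and the boundedness of $Q_k$.
- For $k\ge k_0$, we have $\sum_sV_k(s)\le\sum_s\bar V(s)+\xi$.
- We have $2\|V_{k_0}-\bar V\|+\omega(\lambda_{k_0})\le(1-\gamma)\xi$.

Let $k_1\ge k_0$, and suppose that $\|V_k-\bar V\|\le R$ for all $k_0\le k<k_1$. Lemma 2 gives $V_{k_1}\ge\bar V-\xi$. Combined with the second property, this gives $V_{k_1}\le\bar V+S\xi$. Hence $\|V_{k_1}-\bar V\|\le S\xi\le R$.

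By induction, $\|V_k-\bar V\|\le S\xi$ for all $k\ge k_0$. Since $\xi$ is arbitrarily small, $V_k\to\bar V$. It follows that $x_k^s\to\bar x^s$ for every $s$.

### D.2 The upper bound

Put $b=\beta(\|D\|-\tau)_+$. Fix $s$, and let
$$L=\{i:\bar Q(s,i)\ge(T\bar V)(s)-b\}.$$
We claim that $\pi_k(L|s)\to1$. This is trivial if $L$ contains every action.

Otherwise, $L$ is a level set of $\bar x^s$ with $h_L>b/\beta$, so $\|D\|-h_L<\tau$. Choose $0<\theta\le g_L/(8N)$ with $\|D\|-h_L+2\theta<\tau$. The exponent $\sigma$ in Lemma 1 is then zero or smaller than $\tau$, so the series in (12) diverges. For every large $k_0$, letting $k_1\to\infty$ in (3) gives
$$\limsup_{k\to\infty}\pi_k(L^c|s)\le C(1+\lambda_{k_0})e^{-g_L\lambda_{k_0}/2}.$$
Letting $k_0\to\infty$ proves the claim.

Passing to the limit in $V_k(s)=\sum_i\pi_k(i|s)Q_k(s,i)$ yields $\bar V\ge T\bar V-b$. By (2), $0\le V^\star-\bar V\le b/(1-\gamma)$, which is (7).

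### D.3 The matching lower bound

Only the case $\tau<\|D\|$ needs proof. Label the actions so that $D_{12}=\|D\|$. Fix $0<r_1<\beta(\|D\|-\tau)$ and $p,\xi\in(0,1/2)$. By (12) and $\beta_k\to\beta$, there is an $m$ such that
$$\sum_{k>m}e^{-\lambda_k(\|D\|-r_1/\beta_k)}\le\xi.\tag{13}$$

We build an MDP in which the best action at one state looks poor through iteration $m$. Let $W$ be large, and put $c_l=(\gamma/4)^l$. The states are $z,y_0,\dots,y_m,s_\circ$.

- The state $z$ is absorbing and has reward $0$.
- At $y_l$, action 1 has reward $0$ and leads to $y_{l-1}$, where $y_{-1}=z$. Every other action has reward $-Wc_l$ and leads to $z$.
- At $s_\circ$, every action returns to $s_\circ$ with probability $1-p$. With probability $p$, action 1 leads to $y_m$ and every other action leads to $z$. The rewards are $r_1$ for action 1, $0$ for action 2, and $-W$ for the rest.

Adding $W$ to every reward makes the rewards nonnegative without changing the iterates or $e_k$.

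Run exact SPO from the uniform policy. Comparing each weight with that of action 2 gives
$$\pi_{k+1}(i|s)\le\exp\Big(\lambda_k\|D\|+\frac{\lambda_k}{\beta_k}\big(Q_k(s,i)-Q_k(s,2)\big)\Big).\tag{14}$$

We claim that, for large $W$, we have $\pi_k(1|y_l)\le1/2$ whenever $0\le k\le l\le m$. This holds for $k=0$. Suppose that it holds for $k$. All rewards reachable from $y_l$ are nonpositive, so $V_k(y_l)\le-Wc_l/2$ for $l\ge k$. For $l\ge k+1$, it follows that $Q_k(y_l,1)\le-2Wc_l$, while $Q_k(y_l,2)=-Wc_l$. Inequality (14) completes the induction, which imposes only finitely many conditions on $W$. In particular, $V_m(y_m)\le-Wc_m/2$.

At $s_\circ$, for every $k$,
$$Q_k(s_\circ,1)-Q_k(s_\circ,2)=r_1+\gamma pV_k(y_m)\le r_1,\qquad Q_k(s_\circ,i)-Q_k(s_\circ,2)=-W\quad(i\ge3).$$
At $k=m$, all these differences tend to $-\infty$ as $W\to\infty$. Thus (14) gives $\pi_{m+1}(2|s_\circ)\to1$.

At a step $k>m$, the probability of leaving action 2 is at most
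$$e^{-\lambda_k(\|D\|-r_1/\beta_k)}+Ne^{-\lambda_kW/\beta_k}.$$
The first terms sum to at most $\xi$ by (13). The sum of the second terms tends to zero as $W\to\infty$, by (12) and dominated convergence. So, for large $W$, we have $\pi_k(2|s_\circ)\ge1-2\xi$ for all $k>m$.

The only positive reward is $r_1$, and the policy that always plays action 1 collects no negative reward. Hence, for $k>m$,
$$V_k(s_\circ)\le\frac{2\xi r_1}{1-\gamma(1-p)},\qquad V^\star(s_\circ)\ge\frac{r_1}{1-\gamma(1-p)}.$$
Letting $\xi,p\to0$ and $r_1\uparrow\beta(\|D\|-\tau)$ proves part 2. ∎

### D.4 Proof of Corollary 1

If $\beta=0$ or $\lambda_k\to\infty$, then $\lambda_k/\beta_k\to\infty$, and Theorem 2 gives the stated equivalence. In the remaining case, $\beta>0$ and $\lambda_k$ is bounded. Take one state with rewards $(1,0,\dots,0)$. Then
$$\pi_{k+1}(2)\ge N^{-1}e^{-\lambda_k(\|D\|+1/\beta_k)},$$
which is bounded away from zero. So $e_k\not\to0$. ∎

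## E Proof of Theorem 3

Fix $0<\theta\le g(V^\star)/(8N)$ with $4N\theta<\zeta$. Let $L_s$ be the set of optimal actions at $s$. If $L_s$ is a proper subset, it is a level set of $Q^\star(s,\cdot)/\beta$ with $g_{L_s}\ge\Delta/\beta$. By (2) with $V=V^\star$, the error $e_k$ is at most a constant times $\max_s\pi_k(L_s^c|s)$.

Lemma 1 therefore provides $C'$ and $\sigma<\|D\|$, independent of the schedule and the initial policy, with the following property. If $e_t\le\beta\theta$ for all $k_0\le t<k$, then
$$e_k\le C'\exp\Big(-\frac1N\sum_{t=k_0}^{k-1}e^{-\sigma\lambda_t}\Big)+C'(1+\lambda_{k_0})e^{-(\Delta/\beta-4N\theta)\lambda_{k_0}}.\tag{15}$$

**Part 1.** Here $\tau=1/c\ge\|D\|$, so $e_k\to0$ by Theorem 2. For large $k$, apply (15) with $k_0=\lceil k/2\rceil$. The sum in the exponent is at least $\lfloor k/2\rfloor(k+2)^{-c\sigma}$, and $c\sigma<1$. The first term therefore decays faster than every power of $k$. The second is $O\big(k^{-c(\Delta/\beta-\zeta)}\big)$, because $4N\theta<\zeta$.

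**Part 2.** All thresholds on $\lambda$ and all $o(1)$ terms below are uniform in the initial policy and the starting time.

*The iterates stay near $V^\star$ once they are close.* Put $\rho^\star=(1-\gamma)\beta\theta/3$. Take $\lambda$ so large that the function $\omega$ of Lemma 2, for $\bar V=V^\star$, satisfies $\omega(\lambda)\le\rho^\star$. If $e_{k_0}<\rho^\star$, then induction with (6) gives $e_k\le\beta\theta$ for all $k\ge k_0$.

*The iterates leave every other value behind.* Let $\bar V\ne V^\star$ be the value of a policy. Choose $s$ with $\Gamma:=(T\bar V)(s)-\bar V(s)>0$, and let $L$ be the set of maximizers of $\bar Q(s,\cdot)$. Since $\bar V(s)$ is an average of $\bar Q(s,\cdot)$, the set $L$ is proper, and hence is a level set. Put
$$\bar\theta=\frac{g(\bar V)}{8N},\qquad R=\min\Big\{\beta\bar\theta,\frac\Gamma4\Big\},\qquad\rho=\frac{(1-\gamma)R}{12S},\qquad n=\lceil\lambda e^{\bar\sigma\lambda}\rceil,$$
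where $\bar\sigma<\|D\|$ is the exponent of Lemma 1 for $L$ and $\bar\theta$.

Suppose that $\|V_{k_0}-\bar V\|<\rho$. If $\|V_k-\bar V\|\le R$ held for all $k_0\le k\le k_0+n$, then (3) would give $\pi_{k_0+n}(L^c|s)=o(1)$ as $\lambda\to\infty$. This would imply
$$V_{k_0+n}(s)\ge(T\bar V)(s)-R-o(1)\ge\bar V(s)+3R-o(1),$$
which is a contradiction for large $\lambda$.

So there is a first $k_1\in(k_0,k_0+n]$ with $\|V_{k_1}-\bar V\|>R$. For large $\lambda$, Lemma 2 gives
$$V_{k_1}\ge\bar V-\frac{3\rho}{1-\gamma}=\bar V-\frac R{4S}.$$
Some coordinate of $V_{k_1}-\bar V$ must therefore exceed $R$, and
$$\sum_sV_{k_1}(s)-\sum_sV_{k_0}(s)\ge R-\frac R4-S\rho\ge\frac R2.\tag{16}$$

*Conclusion.* The policy values at distance at least $\rho^\star$ from $V^\star$ form a compact set. Cover it by finitely many of the open balls $\{V:\|V-\bar V\|<\rho\}$ above. This cover does not depend on $\lambda$. Since $\sum_sV_k(s)$ is bounded, (16) can be applied in succession only a bounded number of times. Hence there are constants $C''$ and $\sigma'<\|D\|$ such that, for large $\lambda$, we have $e_{k_0}<\rho^\star$ for some $k_0\le C''\lambda e^{\sigma'\lambda}$.

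From this time on, $e_k\le\beta\theta$, so (15) applies. For large $\lambda$ and $k\ge e^{\lambda\|D\|}$, we have $k-k_0\ge e^{\lambda\|D\|}/2$. Therefore
$$e_k\le C'\exp\Big(-\frac{e^{\lambda(\|D\|-\sigma)}}{2N}\Big)+C'(1+\lambda)e^{-\lambda(\Delta/\beta-4N\theta)}\le e^{-\lambda(\Delta/\beta-\zeta)},$$
where the last inequality holds for all sufficiently large $\lambda$. ∎
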